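# A Short Proof of the Lower Bound on the Convex Calibration Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex calibration dimension of a multiclass loss matrix is the least dimension in which the loss admits a convex calibrated surrogate. Ramaswamy and Agarwal bounded this quantity from below in terms of the feasible subspace dimension of the trigger probability sets of the loss. We give a short proof of their theorem in its full generality: the surrogate may act on any convex set, and need be neither lower semicontinuous nor minimizable. Earlier proofs take subgradients at exact or approximate minimizers of the surrogate risk. We use instead a solution of the dual problem, which always exists, and the theorem reduces to a one-line comparison of regrets and a dimension count. We also recover the quadratic lower bounds for the pairwise disagreement and mean average precision losses, in exact form.

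**Keywords:** Loss matrix, convex surrogates, calibrated surrogates, convex calibration dimension, duality, subset ranking.

## 1. Introduction

Many algorithms for learning problems with finitely many labels minimize a convex surrogate loss over a set in $\mathbb R^d$ and then map the result to a prediction. Such an algorithm learns $d$ real-valued functions, and its consistency depends on the surrogate being *calibrated* for the target loss matrix $\mathbf L$. The least $d$ for which a convex calibrated surrogate exists is the *convex calibration dimension* $\operatorname{CCdim}(\mathbf L)$. The main theorem of Ramaswamy and Agarwal (2016, Theorem 16) states that, for every label distribution $\mathbf p$ and every prediction $t$ that is optimal under $\mathbf p$,

$$
\operatorname{CCdim}(\mathbf L)\;\ge\;\|\mathbf p\|_0-\mu_{\mathcal Q_t}(\mathbf p)-1 .
$$

Here $\mathcal Q_t$ is the polytope of distributions under which $t$ is optimal, and $\mu_{\mathcal Q_t}(\mathbf p)$ is the dimension of its smallest face containing $\mathbf p$.

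In this paper, we give a short proof of this theorem. We place an affine function below each component of the surrogate, so that the $\mathbf p$-average of these functions is constant and equal to the optimal surrogate risk. Keeping the average constant while perturbing $\mathbf p$ imposes only $d$ linear conditions, and a small perturbation of this kind can at most double the surrogate regret of any point. Calibration then forces the perturbed distribution to stay in $\mathcal Q_t$.

### 1.1 Related Work

Calibration was studied for binary classification by Bartlett et al. (2006), and for multiclass classification by Zhang (2004) and Tewari and Bartlett (2007). Ramaswamy and Agarwal (2012, 2016) treated general loss matrices and introduced the convex calibration dimension. Their 2016 proof of the lower bound chooses $\epsilon$-subgradients along a minimizing sequence, forms the null spaces of the resulting matrices, and extracts a limiting subspace by compactness of orthonormal frames. Passing to the limit requires continuity of the optimal surrogate risk and a necessary condition for calibration in terms of positive normal sets of sequences. Two further lemmas compute and compare feasible subspace dimensions, and distributions on the boundary of the simplex form a separate case.

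Agarwal and Agarwal (2015) related calibration to property elicitation. Building on this, Finocchiaro et al. (2021) gave the simplest earlier derivation of the bound that we know. It applies to surrogates that are finite on all of $\mathbb R^d$ and whose risk attains its infimum under every distribution, and so covers only some of the surrogates allowed by the theorem. They apply the subdifferential sum rule at a minimizer to find a flat inside some trigger probability set, transfer the flat to the given trigger probability set by a further lemma, and treat boundary distributions by restricting to a face. More recently, Zhang (2026a,b) applied the theorem, without reproving it, to the multi-label $F_1$ and Jaccard losses.

Our dimension count, through the null space of a matrix of slopes, is that of Ramaswamy and Agarwal; it is also the core of the argument of Finocchiaro et al. The affine minorants that supply our slopes are classical. Their existence is a case of the formula for the conjugate of a sum (Rockafellar, 1970, Theorem 16.4). We prove it directly by the standard device of giving each label its own copy of the decision variable, familiar from stochastic programming (Rockafellar and Wets, 1991). Dual solutions have also been used to handle unattained infima in binary classification (Telgarsky et al., 2015).

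### 1.2 Contributions of this Paper

Our contribution is to obtain the slopes from the dual problem, and to pass from them to the theorem through a pointwise regret inequality, Eq. (4). Compared with the earlier proofs:

- We need no minimizer, no subdifferential or $\epsilon$-subdifferential calculus, and no limiting subspace or continuity argument.
- We use calibration directly from its definition, without positive normal sets or elicitation.
- One argument covers every $\mathbf p$, with or without full support, and every optimal $t$.

The entire proof consists of Lemma 3 and the proof of Theorem 6. It uses two facts from convex analysis: a nonempty convex set has a relative interior point, and a convex function has a subgradient at an interior point of its domain.

### 1.3 Organization

Section 2 gives the definitions, Section 3 constructs the affine minorants, and Section 4 proves the lower bound and discusses its tightness. Section 5 treats subset ranking, and Section 6 concludes. Two calculations needed only for the ranking losses are deferred to Section 7.

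## 2. Preliminaries, Examples, and Background

We fix notation (Section 2.1) and then describe target losses (Section 2.2) and surrogates (Section 2.3). All numbered definitions in this paper are those of Ramaswamy and Agarwal (2016).

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $\mathbb R_+=[0,\infty)$, and let $\Delta_n$ be the probability simplex in $\mathbb R^n$. The support of $\mathbf p\in\Delta_n$ is $\{y:p_y>0\}$, and $\|\mathbf p\|_0$ is its size. For a matrix $\mathbf L$, $\operatorname{affdim}(\mathbf L)$ is the dimension of the affine hull of its columns. An infimum over the empty set is $+\infty$.

We use the existence of subgradients in the following form (Rockafellar, 1970, Theorem 23.4). If $\mathcal D\subseteq\mathbb R^N$ is convex with $\mathbf 0$ in its interior, and $g:\mathcal D\to\mathbb R$ is convex, then there is a linear function $\lambda$ such that $g(\mathbf x)\ge g(\mathbf 0)+\lambda(\mathbf x)$ for all $\mathbf x\in\mathcal D$.

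### 2.2 Multiclass Losses and Trigger Probabilities

A loss matrix $\mathbf L\in\mathbb R_+^{n\times k}$ has a row for each label $y\in[n]$ and a column $\boldsymbol\ell_t$ for each prediction $t\in[k]$. Under a label distribution $\mathbf q\in\Delta_n$, the expected loss of $t$ is $\mathbf q^\top\boldsymbol\ell_t$.

**Definition 1 (Trigger probability sets).** For $t\in[k]$, let

$$
\mathcal Q_t=\big\{\mathbf q\in\Delta_n:\ \mathbf q^\top\boldsymbol\ell_t\le\mathbf q^\top\boldsymbol\ell_s\ \ \forall s\in[k]\big\}.
$$

**Example 1 (0-1 loss).** If $k=n$ and $\ell_{yt}=\mathbf 1(y\ne t)$, then $\mathcal Q_t=\{\mathbf q\in\Delta_n:q_t\ge q_y\ \forall y\}$.

### 2.3 Multiclass Surrogates and Calibration

A surrogate is a map $\boldsymbol\psi=(\psi_1,\dots,\psi_n):\mathcal C\to\mathbb R_+^n$ on a nonempty convex set $\mathcal C\subseteq\mathbb R^d$. It is called convex when every $\psi_y$ is. The *regret* of $\mathbf u\in\mathcal C$ under $\mathbf q\in\Delta_n$ is

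$$
\operatorname{regret}_{\mathbf q}(\mathbf u)=\mathbf q^\top\boldsymbol\psi(\mathbf u)-\inf_{\mathbf u'\in\mathcal C}\mathbf q^\top\boldsymbol\psi(\mathbf u').
$$

**Definition 2 (Calibration).** The surrogate $\boldsymbol\psi$ is *$\mathbf L$-calibrated* if some map $\operatorname{pred}:\mathcal C\to[k]$ satisfies

$$
\inf_{\mathbf u\in\mathcal C:\ \mathbf q\notin\mathcal Q_{\operatorname{pred}(\mathbf u)}}\mathbf q^\top\boldsymbol\psi(\mathbf u)\;>\;\inf_{\mathbf u\in\mathcal C}\mathbf q^\top\boldsymbol\psi(\mathbf u)\qquad\forall\mathbf q\in\Delta_n .
$$

Writing $\gamma_{\mathbf q}\in(0,\infty]$ for the difference between the two sides, we have

$$
\operatorname{regret}_{\mathbf q}(\mathbf u)<\gamma_{\mathbf q}\quad\Longrightarrow\quad\mathbf q\in\mathcal Q_{\operatorname{pred}(\mathbf u)} .\tag{1}
$$

## 3. Affine Minorants of Convex Surrogates

In this section we show that the optimal risk of a convex surrogate, whether or not it is attained, is certified by affine lower bounds on the components.

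**Lemma 3.** *Let $\boldsymbol\psi:\mathcal C\to\mathbb R_+^n$ be a convex surrogate, with $\mathbf 0$ in the interior of $\mathcal C\subseteq\mathbb R^d$. Let $\mathbf p\in\Delta_n$ have support $S$, and let $c=\inf_{\mathbf u\in\mathcal C}\mathbf p^\top\boldsymbol\psi(\mathbf u)$. Then there are $\mathbf w_y\in\mathbb R^d$ and $b_y\in\mathbb R$, for $y\in S$, such that*

$$
\psi_y(\mathbf u)\ge\mathbf w_y^\top\mathbf u+b_y\quad\forall\mathbf u\in\mathcal C,\qquad\quad\sum_{y\in S}p_y\mathbf w_y=\mathbf 0,\qquad\quad\sum_{y\in S}p_yb_y=c .
$$

**Proof.** For $\mathbf x=(\mathbf x_y)_{y\in S}\in(\mathbb R^d)^S$, let

$$
g(\mathbf x)=\inf\Big\{\sum_{y\in S}p_y\,\psi_y(\mathbf x_y+\mathbf z):\ \mathbf z\in\mathbb R^d,\ \ \mathbf x_y+\mathbf z\in\mathcal C\ \ \forall y\in S\Big\}.
$$

The function $g$ is nonnegative, and it is convex because the objective and the constraints are jointly convex in $(\mathbf x,\mathbf z)$. It is finite on $\mathcal C^S$, which is a neighborhood of $\mathbf 0$, and it equals $c$ whenever all the $\mathbf x_y$ coincide. Take a subgradient of $g$ at $\mathbf 0$ and write it as $(p_y\mathbf w_y)_{y\in S}$, so that

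$$
g(\mathbf x)\;\ge\;c+\sum_{y\in S}p_y\mathbf w_y^\top\mathbf x_y\qquad\forall\mathbf x.\tag{2}
$$

Setting every $\mathbf x_y$ equal to $\bar{\mathbf w}=\sum_{y\in S}p_y\mathbf w_y$ gives $c\ge c+\bar{\mathbf w}^\top\bar{\mathbf w}$, so $\bar{\mathbf w}=\mathbf 0$. For $\mathbf x\in\mathcal C^S$, the choice $\mathbf z=\mathbf 0$ is feasible, and Eq. (2) gives

$$
\sum_{y\in S}p_y\big(\psi_y(\mathbf x_y)-\mathbf w_y^\top\mathbf x_y\big)\;\ge\;c .
$$

The $\mathbf x_y$ range over $\mathcal C$ independently. Hence the numbers $b_y=\inf_{\mathbf u\in\mathcal C}\big(\psi_y(\mathbf u)-\mathbf w_y^\top\mathbf u\big)$ are finite and satisfy $\sum_{y\in S}p_yb_y\ge c$. Averaging the inequalities $\psi_y(\mathbf u)\ge\mathbf w_y^\top\mathbf u+b_y$ under $\mathbf p$ gives the reverse inequality. $\blacksquare$

**Example 2 (A surrogate without minimizers).** Let $\mathcal C=\mathbb R^2$ and $\psi_y(\mathbf u)=|u_1-y|+e^{u_2}$ for $y\in[3]$. The risk has no minimizer under any distribution. For $\mathbf p=(\frac12,\frac14,\frac14)^\top$, its infimum is $\frac34$. The affine minorants $u_1-1$, $2-u_1$ and $3-u_1$ have $\mathbf p$-average identically equal to $\frac34$.

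## 4. Convex Calibration Dimension

We now prove the lower bound (Section 4.1) and record a case in which it is exact (Section 4.2).

**Definition 4 (Convex calibration dimension).** $\operatorname{CCdim}(\mathbf L)$ is the least $d$ for which some convex surrogate on a convex set $\mathcal C\subseteq\mathbb R^d$ is $\mathbf L$-calibrated, or $\infty$ if there is no such $d$.

### 4.1 Lower Bound on the Convex Calibration Dimension

**Definition 5 (Feasible subspace dimension).** For a convex set $\mathcal Q\subseteq\mathbb R^n$ and $\mathbf p\in\mathcal Q$, the *feasible subspace* of $\mathcal Q$ at $\mathbf p$ consists of the vectors $\mathbf v$ such that both $\mathbf p+\epsilon\mathbf v$ and $\mathbf p-\epsilon\mathbf v$ lie in $\mathcal Q$ for all small enough $\epsilon>0$. Its dimension is denoted $\mu_{\mathcal Q}(\mathbf p)$.

**Theorem 6 (Ramaswamy and Agarwal, 2016, Theorem 16).** *For every $\mathbf L\in\mathbb R_+^{n\times k}$, $t\in[k]$ and $\mathbf p\in\mathcal Q_t$,*

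$$
\operatorname{CCdim}(\mathbf L)\;\ge\;\|\mathbf p\|_0-\mu_{\mathcal Q_t}(\mathbf p)-1 .
$$

**Proof.** Let $\boldsymbol\psi$ be a convex $\mathbf L$-calibrated surrogate on $\mathcal C\subseteq\mathbb R^d$. We may assume that $\mathbf 0$ is interior to $\mathcal C$: translate a relative interior point to the origin and replace $\mathbb R^d$ by the span of $\mathcal C$, which does not increase $d$. Take $S,\mathbf w_y,b_y$ from Lemma 3, and let

$$
\mathcal V=\Big\{\mathbf v\in\mathbb R^n:\ v_y=0\ \ \forall y\notin S,\quad\sum_{y\in S}v_y=0,\quad\sum_{y\in S}v_y\mathbf w_y=\mathbf 0\Big\}.
$$

Then $\dim\mathcal V\ge\|\mathbf p\|_0-1-d$. We will show that $\mathbf p\pm\mathbf v\in\mathcal Q_t$ whenever $\mathbf v\in\mathcal V$ and $|v_y|\le p_y$ for all $y$. Every small enough multiple of a vector in $\mathcal V$ meets this condition, so this gives $\mu_{\mathcal Q_t}(\mathbf p)\ge\dim\mathcal V$ and proves the theorem.

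Fix such a $\mathbf v$, and let $\mathbf q$ be any of $\mathbf p$, $\mathbf p+\mathbf v$, $\mathbf p-\mathbf v$. Then $\mathbf q\in\Delta_n$, $\mathbf q\le2\mathbf p$ coordinatewise, and $\sum_{y\in S}q_y\mathbf w_y=\mathbf 0$. In terms of the slacks $\delta_y(\mathbf u)=\psi_y(\mathbf u)-\mathbf w_y^\top\mathbf u-b_y\ge0$, we therefore have

$$
\mathbf q^\top\boldsymbol\psi(\mathbf u)=\sum_{y\in S}q_yb_y+\sum_{y\in S}q_y\delta_y(\mathbf u)\qquad\forall\mathbf u\in\mathcal C.\tag{3}
$$

Thus the first sum is a lower bound on $\inf_{\mathbf u}\mathbf q^\top\boldsymbol\psi(\mathbf u)$. For $\mathbf q=\mathbf p$ it equals this infimum, by Lemma 3. Hence, for all $\mathbf u\in\mathcal C$,

$$
\operatorname{regret}_{\mathbf q}(\mathbf u)\;\le\;\sum_{y\in S}q_y\delta_y(\mathbf u)\;\le\;2\sum_{y\in S}p_y\delta_y(\mathbf u)\;=\;2\operatorname{regret}_{\mathbf p}(\mathbf u).\tag{4}
$$

Choose $\mathbf u\in\mathcal C$ with $2\operatorname{regret}_{\mathbf p}(\mathbf u)<\min(\gamma_{\mathbf p+\mathbf v},\gamma_{\mathbf p-\mathbf v})$, and let $s=\operatorname{pred}(\mathbf u)$. By Eqs. (4) and (1), $s$ is optimal under both $\mathbf p+\mathbf v$ and $\mathbf p-\mathbf v$. So the two numbers

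$$
(\mathbf p+\mathbf v)^\top(\boldsymbol\ell_t-\boldsymbol\ell_s)\qquad\text{and}\qquad(\mathbf p-\mathbf v)^\top(\boldsymbol\ell_t-\boldsymbol\ell_s)
$$

are nonnegative. Their sum is $2\mathbf p^\top(\boldsymbol\ell_t-\boldsymbol\ell_s)$, which is at most $0$ since $\mathbf p\in\mathcal Q_t$. Both therefore vanish, and $\mathbf p\pm\mathbf v\in\mathcal Q_t$. $\blacksquare$

**Example 3 (Lower bound for the 0-1 loss).** In Example 1, let $\mathbf p$ be uniform. A vector $\mathbf v$ in the feasible subspace of $\mathcal Q_1$ at $\mathbf p$ has $v_y=v_1$ for all $y$ and $\sum_yv_y=0$, so $\mathbf v=\mathbf 0$. Theorem 6 then gives the known bound $\operatorname{CCdim}(\mathbf L)\ge n-1$.

### 4.2 Tightness of the Bound

Suppose all predictions tie under some distribution of full support. Ramaswamy and Agarwal (2016, Theorems 12 and 18) showed that $\operatorname{CCdim}(\mathbf L)$ is then $\operatorname{affdim}(\mathbf L)-1$ or $\operatorname{affdim}(\mathbf L)$. Counting the normalization constraint separately, as Zhang (2026a,b) does for particular losses, rules out the first value.

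**Corollary 7.** *If some $\mathbf p\in\Delta_n$ of full support satisfies $\mathbf p^\top\boldsymbol\ell_1=\dots=\mathbf p^\top\boldsymbol\ell_k$, then $\operatorname{CCdim}(\mathbf L)=\operatorname{affdim}(\mathbf L)$.*

**Proof.** Let $\mathcal E$ be the span of the vectors $\boldsymbol\ell_s-\boldsymbol\ell_1$, so that $\dim\mathcal E=\operatorname{affdim}(\mathbf L)$. Since $\mathbf p\perp\mathcal E$, the all ones vector $\mathbf e$ is not in $\mathcal E$. If $\mathbf p\pm\epsilon\mathbf v\in\mathcal Q_1$ with $\epsilon>0$, then $\mathbf v\perp\mathbf e$ and $\pm\mathbf v^\top(\boldsymbol\ell_s-\boldsymbol\ell_1)\ge0$ for all $s$, so $\mathbf v\perp\mathcal E$. Thus $\mu_{\mathcal Q_1}(\mathbf p)\le n-\dim\mathcal E-1$, and Theorem 6 gives the lower bound.

For the upper bound we use the linear surrogate of Ramaswamy and Agarwal. Let $\boldsymbol\psi$ be the identity on the convex hull of the columns of $\mathbf L$, a set that is affinely isomorphic to a convex subset of $\mathbb R^{\operatorname{affdim}(\mathbf L)}$. For each $\mathbf u$ in this set, fix a convex representation $\mathbf u=\sum_s\alpha_s\boldsymbol\ell_s$, and let $\operatorname{pred}(\mathbf u)$ be an index $s$ with $\alpha_s\ge1/k$. Then

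$$
\operatorname{regret}_{\mathbf q}(\mathbf u)\;\ge\;\tfrac1k\Big(\mathbf q^\top\boldsymbol\ell_{\operatorname{pred}(\mathbf u)}-\min_s\mathbf q^\top\boldsymbol\ell_s\Big).
$$

For fixed $\mathbf q$, the right side takes finitely many values and is positive whenever $\mathbf q\notin\mathcal Q_{\operatorname{pred}(\mathbf u)}$. So $\boldsymbol\psi$ is $\mathbf L$-calibrated. $\blacksquare$

## 5. Applications to Subset Ranking

We next recover the principal applications of the theorem. Here a prediction is a permutation $\sigma$ of $r\ge2$ documents, with $\sigma(i)$ the position of document $i$. For both losses below, renaming the documents permutes the labels and carries any column of the loss matrix to any other. As Ramaswamy and Agarwal observed, all predictions therefore tie under the uniform distribution. By Corollary 7, it remains only to compute affine dimensions.

### 5.1 Pairwise Disagreement (PD)

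The labels are the directed acyclic graphs $G$ on $[r]$, and

$$
\ell^{\mathrm{PD}}(G,\sigma)=\sum_{(i,j)\in G}\mathbf 1\big(\sigma(i)>\sigma(j)\big).
$$

**Proposition 8.** $\operatorname{CCdim}(\mathbf L^{\mathrm{PD}})=\operatorname{affdim}(\mathbf L^{\mathrm{PD}})=\frac{r(r-1)}2$.

Ramaswamy and Agarwal (2016) placed the convex calibration dimension between $\frac{r(r-1)}2-2$ and $\frac{r(r-1)}2$.

### 5.2 Mean Average Precision (MAP)

The labels are the nonzero vectors $\mathbf y\in\{0,1\}^r$, and

$$
\ell^{\mathrm{MAP}}(\mathbf y,\sigma)
=1-\frac1{\|\mathbf y\|_1}\sum_{i=1}^r\frac{y_i}{\sigma(i)}\sum_{j:\,\sigma(j)\le\sigma(i)}y_j
=1-\frac1{\|\mathbf y\|_1}\sum_{i\le j}\frac{y_iy_j}{\max(\sigma(i),\sigma(j))}.\tag{5}
$$

**Proposition 9.** $\operatorname{CCdim}(\mathbf L^{\mathrm{MAP}})=\operatorname{affdim}(\mathbf L^{\mathrm{MAP}})=\frac{r(r+1)}2-2$.

Here the bounds of Ramaswamy and Agarwal (2016) were $\frac{r(r-1)}2-4$ and $\frac{r(r+1)}2$. For both losses, the improvement comes from more exact linear algebra and does not depend on which proof of Theorem 6 is used.

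## 6. Conclusion

We have proved the feasible subspace lower bound for arbitrary convex surrogates from one subgradient of an auxiliary function and one comparison of regrets. The limiting arguments in the original proof, and the attainment hypothesis in the later one, both address the possibility that the surrogate risk has no minimizer. Neither is needed once the slopes are taken from the dual problem. The proof uses calibration only at distributions close to $\mathbf p$ with the same support, and it would be interesting to know whether affine minorants at several distributions can be combined to give stronger bounds.

## 7. Proofs

### 7.1 Proof of Proposition 8

Let $\mathbf x^\sigma\in\mathbb R^{r(r-1)/2}$ have coordinates $x^\sigma_{ij}=\mathbf 1(\sigma(i)>\sigma(j))$ for $i<j$. The column $\boldsymbol\ell_\sigma$ is a fixed affine function of $\mathbf x^\sigma$. Conversely, $\mathbf x^\sigma$ consists of the entries of $\boldsymbol\ell_\sigma$ at the graphs with a single edge $(i,j)$, $i<j$. The two families thus have the same affine dimension.

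If $i$ and $j$ occupy adjacent positions, exchanging them changes the coordinate $x_{ij}$ and no other. The differences $\mathbf x^\sigma-\mathbf x^{\sigma'}$ therefore span $\mathbb R^{r(r-1)/2}$, and Corollary 7 completes the proof. $\blacksquare$

### 7.2 Proof of Proposition 9

Let $\mathbf x^\sigma\in\mathbb R^{r(r+1)/2}$ have coordinates $x^\sigma_{ij}=1/\max(\sigma(i),\sigma(j))$ for $i\le j$. By Eq. (5), $\boldsymbol\ell_\sigma$ is a fixed affine function of $\mathbf x^\sigma$. This function is injective: the labels with one nonzero entry determine the $x_{ii}$, and those with two then determine the remaining $x_{ij}$. Hence

$$
\operatorname{affdim}(\mathbf L^{\mathrm{MAP}})=\tfrac{r(r+1)}2-\dim\mathcal B,
$$

where $\mathcal B$ is the space of vectors $\boldsymbol\beta$ for which $\boldsymbol\beta^\top\mathbf x^\sigma$ does not depend on $\sigma$.

Let $\boldsymbol\beta\in\mathcal B$, and write $\beta_{ji}=\beta_{ij}$. Suppose $\sigma$ places $i$ and $j$ at positions $m$ and $m+1$, and let $P$ be the set of documents before them. If $\sigma'$ is obtained by exchanging $i$ and $j$, then

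$$
0=\boldsymbol\beta^\top(\mathbf x^\sigma-\mathbf x^{\sigma'})=\Big(\frac1m-\frac1{m+1}\Big)\Big(\beta_{ii}-\beta_{jj}+\sum_{h\in P}(\beta_{ih}-\beta_{jh})\Big).
$$

Taking $P=\emptyset$ shows that all diagonal coefficients are equal. Taking $P=\{h\}$ then gives $\beta_{ih}=\beta_{jh}$ for distinct $i,j,h$, so all off-diagonal coefficients are equal (for $r=2$ there is only one). Conversely, every $\boldsymbol\beta$ with these two properties lies in $\mathcal B$, by symmetry. Thus $\dim\mathcal B=2$, and Corollary 7 completes the proof. $\blacksquare$
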